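# ON THE BANDIT PROBLEM WITH A MOVING GOOD ARM

Claude

*Autonomous unpublished manuscript*

In Feldman's two-armed bandit problem, let the arms exchange their distributions, unobserved, with a fixed probability after each trial. The myopic policy is shown to remain optimal for every pair of distributions, every exchange probability and every number of trials. Rodman's many-armed theorem survives such motion in the classical search model, but in general it is destroyed by arbitrarily slow motion.

**1. Introduction.** There are $n$ experiments. At each trial one of them is *good* and yields an observation from a known distribution $P$; the others yield observations from a known distribution $Q$. We choose one experiment per trial and lose 1, without being told, if it is not the good one. Initially experiment $i$ is good with probability $s_i$. After each trial, with probability $\varepsilon$ and independently of everything else, the distribution $P$ moves to one of the other $n-1$ experiments, chosen uniformly. Moves are not observed. A policy is *myopic* if it always chooses an experiment that is most likely to be good at present.

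For $\varepsilon=0$ this is model (A) of Rodman (1978). He showed that myopic policies are optimal for every number of trials, as Feldman (1962) had done for $n=2$. Chen, Lin and Zhang (2022) extended the case $n=2$ to general utility functions. These proofs all use the fact that two observations lead to the same posterior in whichever order they are taken. For $\varepsilon>0$ this is false, because evidence grows stale.

The known results for changing environments restrict the observations or the parameters. Ahmad et al. (2009) proved myopic optimality for independent, identical, positively correlated Markov arms observed without error. Noisy observations of such arms are treated, under conditions on the parameters, by Meshram, Manjunath and Gopalan (2018), Liu, Weber and Zhang (2021) and Niño-Mora (2026). Closest to our model is the search for a target moving between two sites. There Ross (1983) conjectured that a threshold policy is optimal; MacPhee and Jordan (1995) proved this in part, and Li (2026) in full. That problem allows asymmetric sites, but its horizon is infinite and there is only one outcome other than detection.

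Our main result, Theorem 1, is that for $n=2$ the myopic policy is optimal for **all** $P$, $Q$ and $\varepsilon$ and for **every** number of trials. This is more than optimality for every discount factor: the latter says that a certain power series is nonnegative on $[0,1)$, and we prove that all its coefficients are nonnegative. Section 4 proves myopic optimality for every $n$ in the search model. Section 5 shows that, for large $n$, it fails with three possible outcomes, however small $\varepsilon>0$ may be.

The new device is Lemma 1. It replaces the hidden moves by random perturbations of the log-odds, in a Markov chain for which the good experiment stays put. Lemma 3 then adapts Feldman's interchange of two trials to two runs of trials. The factorization of words in Section 3 is the ladder decomposition of random walk theory (Feller (1971), Chapter XII; see also Schützenberger (1965)). Increasing contractions were used in a related deterministic problem by Dance and Silander (2019).

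**2. Two-armed case: an auxiliary chain.** Let $n=2$, and let $p,q$ be densities of $P,Q$ with respect to $\mu=(P+Q)/2$. Following Rodman, we extend expected losses by homogeneity to all column vectors $t=(t_1,t_2)\ge 0$. The act $A_i$ is to perform experiment $i$. The losses of $A_1$ and $A_2$ are $t_2$ and $t_1$. Put

$$M=\begin{pmatrix}1-\varepsilon&\varepsilon\\ \varepsilon&1-\varepsilon\end{pmatrix},\qquad \Lambda_1(x)=M\begin{pmatrix}p(x)&0\\0&q(x)\end{pmatrix},\qquad \Lambda_2(x)=M\begin{pmatrix}q(x)&0\\0&p(x)\end{pmatrix},$$

and $T_iF(t)=\int F(\Lambda_i(x)t)\,d\mu$. Let $I_k^{(i)}(t)$ be the least expected loss in $k$ trials among policies beginning with $A_i$. We want to prove

$$I_k^{(1)}(t)\le I_k^{(2)}(t)\qquad\text{whenever } t_1\ge t_2. \tag{1}$$

Replacing $\varepsilon$ by $1-\varepsilon$ interchanges the coordinates of $\Lambda_i(x)t$. Since the optimal loss is symmetric, this leaves $I_k^{(i)}$ unchanged. Also, for fixed $k$, the loss of a policy is continuous in $\varepsilon$ and in $p,q\in L^1(\mu)$, uniformly over policies. So we may approximate $p$ and $q$ by positive simple densities. Until Theorem 1 we therefore assume that **$0<\varepsilon<\frac12$, the sample space is finite, and $p,q$ are strictly positive probability mass functions**; integrals become sums.

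Let $J_k$ be the myopic loss in $k$ trials. Thus $J_0=0$ and

$$J_k=t_2+T_1J_{k-1}\quad\text{on } t_1\ge t_2,\qquad J_k=t_1+T_2J_{k-1}\quad\text{on } t_1\le t_2.$$

By symmetry the two expressions agree on the diagonal. Define

$$D_k=t_1+T_2J_{k-1}-J_k .$$

If $D_k\ge0$ on $t_1\ge t_2$ for all $k$, then by symmetry the $J_k$ satisfy the optimality equation, and (1) follows.

The functions $J_k$ and $D_k$ belong to the class $\mathcal F$ of continuous, positively homogeneous functions with finitely many linear pieces. We use the coordinate $y=\log(t_1/t_2)$. For $F\in\mathcal F$, let $\partial F(y)$ be the coefficient of $t_2$ in the linear piece immediately to the right of $y$. The matrix $M$ acts on $y$ by

$$\varphi(y)=\log\frac{(1-\varepsilon)e^y+\varepsilon}{\varepsilon e^y+1-\varepsilon}.$$

This function is odd, satisfies $0<\varphi'\le1$, and exceeds $\log(\varepsilon/(1-\varepsilon))$. Let $Z$ be a random variable with

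$$\Pr(Z\ge z)=\frac{\varepsilon}{1-\varepsilon}\,e^{-z},\qquad z\ge\log\frac{\varepsilon}{1-\varepsilon}.$$

LEMMA 1. *For $F\in\mathcal F$ and all real $y$,*

$$\partial(F\circ M)(y)=\varepsilon F(1,0)+(1-\varepsilon)\,E\,\partial F(\varphi(y)\vee Z).$$

PROOF. The class $\mathcal F$ is spanned by the linear functions, for which the identity is clear, and the functions $F=(e^{-z}t_1-t_2)^+$. For these, $F(1,0)=e^{-z}$ and $\partial F=-1_{[z,\infty)}$. If $\varphi(y)\ge z$, both sides equal $\varepsilon e^{-z}-(1-\varepsilon)$. If $\varphi(y)<z$, the left side is 0 and the right side is $\varepsilon e^{-z}-(1-\varepsilon)\Pr(Z\ge z)=0$. ∎

Put $\xi=\log(p/q)$ and, with $X$ independent of $Z$, define random maps

$$g_1(y)=\varphi(y+\xi(X))\vee Z\quad (X\sim Q),\qquad g_2(y)=\varphi(y-\xi(X))\vee Z\quad (X\sim P).$$

These maps and their compositions are nondecreasing and 1-Lipschitz. Lemma 1 gives

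$$\partial(T_iF)(y)=\varepsilon F(1,0)+(1-\varepsilon)\,E\,\partial F(g_i(y)). \tag{2}$$

The first term on the right depends on neither $i$ nor $y$.

Let $i(y)=1$ for $y\ge0$ and $i(y)=2$ for $y<0$. Define $h_0=0$ and

$$h_k(y)=1_{\{y\ge0\}}+(1-\varepsilon)\,E\,h_{k-1}(g_{i(y)}(y)).$$

By (2) and induction, $\partial J_k-h_k$ is constant, and

$$-\partial D_k(y)=h_k(y)-(1-\varepsilon)\,E\,h_{k-1}(g_2(y)).$$

We treat all horizons at once by means of formal power series in $\beta$. The relation $f\succeq f'$ means that every coefficient of $f-f'$ is nonnegative. Put $\lambda=(1-\varepsilon)\beta$ and

$$h=\sum_{k\ge1}\beta^{k-1}h_k,\qquad m(y)=h(y)-\lambda E\,h(g_2(y)),\qquad D(y)=\sum_{k\ge1}\beta^{k-1}D_k(1,e^{-y}).$$

Then

$$h(y)=\frac{1_{\{y\ge0\}}}{1-\beta}+\lambda E\,h(g_{i(y)}(y)), \tag{3}$$

so $m=0$ on $y<0$. Since $D_k(1,1)=0$,

$$D(y)=\int_0^y e^{-v}m(v)\,dv,\qquad y\ge0. \tag{4}$$

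We must show that $D(y)\succeq0$. We shall iterate identities such as (3) up to stopping times, with the convention that terms containing $\lambda^\infty$ vanish. This is legitimate because each coefficient involves only a bounded number of steps.

**3. Two-armed case: optimality.** A *word* is a finite sequence $a=(x_1,\dots,x_j)$ of observations. Write $|a|=j$, $p(a)=\prod p(x_l)$, $q(a)=\prod q(x_l)$, and

$$w(a)=\Lambda_2(x_j)\cdots\Lambda_2(x_1).$$

Let $a(y)$ denote the action of $w(a)$ on $y$. It is obtained by applying the maps $y\mapsto\varphi(y-\xi(x_l))$ in turn. We distinguish three kinds of words.

- A word is *low* if each of its nonempty prefixes sends 0 to a negative number. The empty word is low.
- A *prime* is a nonempty low word with no nonempty proper suffix that is low.
- A *block* is a word that is not low, although all its proper prefixes are.

Every word is uniquely a succession of blocks followed by a low word. Moreover:

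$$\text{every nonempty low word is uniquely a prime followed by a low word.} \tag{5}$$

Indeed, prefixes of low words are low, and by monotonicity so are concatenations of low words. Removing the longest proper low suffix therefore leaves a prime. If there were two factorizations, the longer prime would end in a nonempty prefix of a low word, which is impossible.

Define the series

$$K=1-\sum_{a\text{ prime}}\beta^{|a|}\bigl(w_{11}(a)+w_{12}(a)\bigr),\qquad c=\sum_{a\text{ block}}\lambda^{|a|}q(a).$$

Note that $1/K\succeq0$.

LEMMA 2. $K(1-c)/(1-\beta)\succeq1$.

PROOF. Let $U$ and $V$ be the sums of the matrices $\beta^{|a|}w(a)$ over primes and over blocks, respectively. Since $\sum_x\Lambda_2(x)=M$, the two factorizations give

$$(I-\beta M)^{-1}=(I-U)^{-1}(I-V)^{-1},$$

that is, $I-U=(I-V)^{-1}(I-\beta M)$. Apply this to the vector $\mathbf 1=(1,1)$, which $M$ fixes. The first coordinate gives $K=(1-\beta)r_1$, where $r=(I-V)^{-1}\mathbf 1\succeq0$. From $r=\mathbf 1+Vr$ we get

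$$(1-V_{11})r_1=1+V_{12}r_2\succeq1.$$

Finally $w_{11}(a)\ge(1-\varepsilon)^{|a|}q(a)$, so $V_{11}\succeq c$. ∎

Let $C_j$ be the result of applying $j$ independent copies of $g_2$ in succession. Let $\tau$ be the first $j\ge1$ with $C_j(0)\ge0$. It is finite almost surely, since $\Pr(Z\ge0)>0$. Put $C=C_\tau$ and

$$\Gamma(y)=h(y)-E\,\lambda^\tau h(C(y))=E\sum_{j<\tau}\lambda^j m(C_j(y)). \tag{6}$$

If $y<0$, then $C_j(y)<0$ for all $j<\tau$, so $\Gamma(y)=0$.

LEMMA 3. *For $y\ge0$ we have $K\Gamma(y)\succeq E\sum_{j<\tau}\lambda^j$. In particular $\Gamma\succeq0$.*

PROOF. Fix $y\ge0$. Let $B_j$ be the result of applying $j$ independent copies of $g_1$, independent also of the $C_j$. Let $\nu\le\infty$ be the first $j$ with $B_j(y)<0$, and put $B=B_\nu$. For any $y'\ge y$ we have $B_j(y')\ge0$ when $j<\nu$. Hence (3) gives

$$h(y')=W+E\,\lambda^\nu h(B(y')),\qquad W=\frac{1-E\lambda^\nu}{(1-\lambda)(1-\beta)}.$$

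Use this at $y'=y$ and at $y'=\hat y:=y\vee C(y)$. Since $\Gamma(B(y))=0$, we obtain

$$\begin{aligned}\Gamma(y)={}&W(1-E\lambda^\tau)+E\,\lambda^{\nu+\tau}\bigl[h(C(B(y)))-h(B(\hat y))\bigr]\\&+E\,\lambda^\tau\bigl[h(\hat y)-h(C(y))\bigr].\end{aligned} \tag{7}$$

In each bracket the first argument of $h$ is at least the second. For the last bracket this is obvious. For the other, put $u=B(y)<0$. The function $v\mapsto C(v)-v$ is nonincreasing and $C(0)\ge0$, so

$$C(u)-u\ \ge\ \max\{0,\,C(y)-y\}\ =\ \hat y-y\ \ge\ B(\hat y)-u.$$

Next we bound the first term of (7). The observations that drive the $B_j$ are independent with distribution $Q$. Cut them into successive blocks, ending at times $\sigma_1,\sigma_2,\dots$ (possibly infinite), and put $\sigma_0=0$. Then $E\lambda^{\sigma_1}=c$.

Since $g_1(v)\ge-\varphi(-v-\xi(X))$, copies of $g_1$ whose observations form a nonempty low word $a$ carry any $v\ge0$ to a point at least $-a(-v)\ge-a(0)>0$. Thus $\nu$, if finite, is one of the $\sigma_j$. Telescoping, and using the independence of successive blocks,

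$$1-E\lambda^\nu=E\sum_{j:\,\sigma_j<\nu}(\lambda^{\sigma_j}-\lambda^{\sigma_{j+1}})=(1-c)\,E\sum_{j:\,\sigma_j<\nu}\lambda^{\sigma_j}.$$

The last expectation is $\succeq1$. Lemma 2 now gives

$$KW(1-E\lambda^\tau)\ \succeq\ \frac{1-E\lambda^\tau}{1-\lambda}=E\sum_{j<\tau}\lambda^j. \tag{8}$$

We finish by induction on the degree $d\ge0$. Suppose that the coefficients of $Kh(y)$ of degree less than $d$ are nondecreasing functions of $y$; for $d=0$ there is nothing to assume. Multiply (7) by $K$. Since $\tau\ge1$, both bracketed terms have nonnegative coefficients in degree $d$. With (8), this proves the asserted inequality in degree $d$ for all $y\ge0$.

By (3), the coefficient of degree $d$ of $Kh$ is nondecreasing on each of $(-\infty,0)$ and $[0,\infty)$. For $v<0$,

$$Kh(0)-Kh(v)=K\Gamma(0)+E\,\lambda^\tau\bigl[Kh(C(0))-Kh(C(v))\bigr],$$

and the right side is nonnegative in degree $d$. So that coefficient is nondecreasing on the whole line, which completes the induction. The last assertion follows from $1/K\succeq0$. ∎

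Lemma 3 concerns a whole run of trials on experiment 2. The next lemma passes to a single trial.

LEMMA 4. *For $y\ge0$ we have $D(y)\succeq K\int_0^y e^{-v}\Gamma(v)\,dv$.*

PROOF. The map $C_j$ is determined by a *marked word* $((x_1,z_1),\dots,(x_j,z_j))$. If $a=(x_1,\dots,x_j)$, then

$$C_j(v)=a(v)\vee\zeta,$$

where $\zeta$ is the maximum, over $l\le j$, of the image of $z_l$ under the word $(x_{l+1},\dots,x_j)$. Define low and prime marked words as before, using these maps. Statement (5) remains true, with the same proof. Since $\tau>j$ exactly when the first $j$ pairs form a low marked word, (6) yields

$$\Gamma(v)=m(v)+\sum_{j\ge1}\lambda^jE\bigl[\Gamma(C_j(v));\ \text{the first $j$ pairs form a prime}\bigr].$$

If a marked word is prime, then $\zeta<0$ and $a$ is low. In fact $a$ is prime. For suppose that a nonempty proper suffix of $a$ were low. The images of its marks stay negative, because the whole marked word is low. So the corresponding marked suffix would be low, a contradiction.

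When $\zeta<0$ we have $\Gamma(C_j(v))=\Gamma(a(v))$. As $\Gamma\succeq0$, it follows that

$$m(v)\succeq\Gamma(v)-\sum_{a\text{ prime}}\beta^{|a|}\pi(a)\,\Gamma(a(v)), \tag{9}$$

where $\pi(a)=(1-\varepsilon)^{|a|}p(a)\Pr(\zeta<0)$, the probability being over the marks alone.

Fix a prime $a$ and write $w=w(a)$. Its term in (9) vanishes on $[0,y]$ unless $a(v_0)=0$ for some $v_0\in(0,y]$, which we now assume. Repeated application of Lemma 1 to $F=(t_1-t_2)^+$ gives

$$\partial(F\circ w)(v)=\text{const}-(1-\varepsilon)^{|a|}p(a)\Pr(a(v)\vee\zeta\ge0).$$

The left side is 0 for $v<v_0$ and $w_{12}-w_{22}$ for $v\ge v_0$. Comparing the jumps at $v_0$, we find

$$\pi(a)=w_{22}-w_{12}.$$

This number is positive, because it equals $(w_{11}-w_{21})e^{v_0}$ and $\det w>0$.

Substitute $u=a(v)$ for $v\in[v_0,y]$. Then $0\le u\le a(0)+y<y$, and

$$e^{-v}dv=\frac{\det w}{(w_{22}-w_{12}e^{-u})^2}\,e^{-u}du\le\frac{\det w}{\pi(a)^2}\,e^{-u}du.$$

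Since $a(0)<0$, we also have

$$(w_{11}+w_{12})\pi(a)-\det w=w_{12}(w_{21}+w_{22}-w_{11}-w_{12})\ge0.$$

Therefore

$$\pi(a)\int_0^ye^{-v}\Gamma(a(v))\,dv\ \preceq\ (w_{11}+w_{12})\int_0^ye^{-u}\Gamma(u)\,du.$$

Integrate (9) against $e^{-v}dv$, and use (4) and the definition of $K$. ∎

THEOREM 1. *Let $n=2$, let $P$ and $Q$ be arbitrary, and let $0\le\varepsilon\le1$. For every prior and every $k$, every myopic policy minimizes the expected loss in the first $k$ trials. Consequently it is also optimal for every nonincreasing sequence of nonnegative discount weights, and for the upper long-run average loss.*

PROOF. Lemmas 3 and 4 give, for $y\ge0$,

$$D(y)\succeq(1-e^{-y})\,E\sum_{j<\tau}\lambda^j\succeq0. \tag{10}$$

This proves (1) under the assumptions of Section 2, and the reductions made there extend (1) to the general case. By symmetry and backward induction, myopic policies are optimal for each $k$. A finite sum of losses with nonincreasing nonnegative weights is a nonnegative combination of partial sums. The remaining assertions follow by taking limits. ∎

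REMARK. If $\xi(X)>0$ and $Z<0$ at each of the first $j$ steps, then $\tau>j$. So (10) gives, for $t_1\ge t_2$,

$$I_k^{(2)}(t)-I_k^{(1)}(t)\ge\bigl(|1-2\varepsilon|\,P\{p>q\}\bigr)^{k-1}(t_1-t_2).$$

This bound survives the approximation, since $P\{p>q\}$ is lower semicontinuous in $(p,q)$. If $\varepsilon=\frac12$ or $P=Q$, the difference is exactly $t_1-t_2$. Hence when $s_1\ne s_2$ the myopic act is always the only optimal one.

**4. Model (A): the search case.** Now let $n$ be arbitrary. Between trials the state is multiplied by $M=bI+d\,\mathbf 1\mathbf 1^{\mathsf T}$, where $d=\varepsilon/(n-1)$ and $b=1-nd$. We assume $\varepsilon\le(n-1)/n$, so that $b\ge0$. Suppose that the good experiment yields a success with probability $\theta>0$, and that every other observation is the same outcome, a failure.

THEOREM 2. *In this model, for all $n$, $k$ and $r$ and every prior, every myopic policy maximizes the probability of at least $r$ successes in $k$ trials. In particular it minimizes the expected loss.*

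PROOF. Take first $r=1$. Let $F_i$ be the matrix that multiplies coordinate $i$ by $1-\theta$. We must choose $i_1,\dots,i_k$ to minimize

$$\mathbf 1^{\mathsf T}F_{i_k}M\cdots MF_{i_1}t.$$

Use induction on $k$, the case $k=1$ being clear. Let $t_1$ be a largest coordinate. It suffices to find an optimal sequence that begins with 1.

Suppose an optimal sequence begins with $j\ne1$. After a failure on $j$, coordinate 1 is still largest, so by induction we may take $i_2=1$. Then, for a row vector $\alpha\ge0$ determined by the later acts, the probability of no success is

$$\alpha F_1MF_jt=b\,\alpha F_1F_jt+d\,(Y-\theta\alpha_1)(T-\theta t_j),$$

where $Y=\sum\alpha_l$ and $T=\sum t_l$.

If $\alpha_j\ge\alpha_1$, interchange the first two acts. The first term is unchanged, and the second becomes $d(Y-\theta\alpha_j)(T-\theta t_1)$, which is no larger.

If $\alpha_j<\alpha_1$, compare the coefficients of $t_j$ and $t_1$:

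$$(1-\theta)\bigl[b\alpha_j+d(Y-\theta\alpha_1)\bigr]\le(1-\theta)b\alpha_1+d(Y-\theta\alpha_1).$$

Interchanging the labels 1 and $j$ throughout the sequence interchanges these two coefficients and preserves the others. Since $t_1\ge t_j$, the probability does not increase. This settles $r=1$: myopic policies make the time of the first success stochastically smallest.

After a success the state is always the same, up to a permutation. From that state, the largest probability of $r-1$ further successes is nondecreasing in the number of trials left. Induction on $r$ proves the first assertion. The second follows because the expected number of successes is $\theta(k-\text{expected loss})$. ∎

**5. Example.** Rodman's theorem does not extend to a moving good experiment in general. It is enough to allow two kinds of failure in the model of Section 4.

Put $N=1000$, $u=1-N^{-3}$ and $v=\frac12$. There are three outcomes, denoted $u$, $v$ and $*$ (success), with

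$$Q(u)=Q(v)=\tfrac12,\qquad P(u)=\tfrac u2,\quad P(v)=\tfrac14,\quad P(*)=\tfrac34-\tfrac u2>\tfrac14.$$

Thus each failure is named after its likelihood ratio.

*For every $n\ge N+2$ and every sufficiently small $\varepsilon>0$, there is a prior for which no myopic policy is optimal for $N$ trials.*

Put $\gamma=d/b$ and $R=Nuv$. We use unnormalized weights. A failure $x$ on experiment $i$ multiplies $t_i$ by $x$, after which $\gamma$ times the total weight is added to every coordinate. Start from

$$t_1=t_2=1,\qquad t_3=\dots=t_{N+2}=uv-\gamma\bigl(R+\tfrac{13}{8}\bigr),$$

with any remaining weights zero. Call experiments $3,\dots,N+2$ the *reserves*.

Consider any deterministic policy that is myopic for $t$ and begins with $A_1$. Let $\alpha_i$ be its expected loss when experiment $i$ is initially good. We show that $\alpha_1>\alpha_2$.

Before each of the $N$ trials some reserve is still unused. Until the first success, call experiment 1 or 2 *ahead* or *behind* according as its weight is above or below that of an unused reserve. The difference between two weights does not change while neither experiment is used. So an experiment that falls behind is never used again, and no reserve is used until both 1 and 2 are behind.

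For small $\gamma$, an experiment $i\in\{1,2\}$ is ahead if the product of its outcomes exceeds $uv$, and behind if the product is less than $uv$. The first case covers a string of $u$'s and a single $v$. Equality holds only for the strings $(u,v)$ and $(v,u)$. If such a string is completed at trial $j$, the weight of $i$ exceeds that of an unused reserve by

$$\gamma\bigl(R+\tfrac{13}8-\Delta\bigr)+O(\gamma^2),\qquad \Delta=\sum_{l<j}S_l(1-\rho_l).$$

Here $S_l\in[R,R+2]$ is the total weight after trial $l$, computed with $\gamma=0$, and $\rho_l$ is the product of the outcomes on $i$ in trials $l+1,\dots,j$. After a failure at trial 1, trial 2 uses experiment 2. There are three cases.

(a) The string is $(v,u)$. Then $\rho_l=u$, except that $\rho_1=uv$ when $i=2$. So $\Delta\le(R+2)(1-uv+N^{-2})<R$, and $i$ is ahead.

(b) The string is $(u,v)$, and trial 1 gave $u$. Then $j\ge3$ and

$$\Delta\ge\tfrac12(S_1+S_2)\ge R+\tfrac34+u>R+\tfrac{13}8,$$

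so $i$ is behind.

(c) The string is $(u,v)$, and trial 1 gave $v$. Then $i=2$, $j=3$ and

$$\Delta=(1-uv)\bigl(R+\tfrac32\bigr)+\tfrac12\bigl(R+u+\tfrac12\bigr)<R+\tfrac32+10^{-6},$$

so experiment 2 is ahead.

In computing $\alpha_i$ we may ignore moves, with an error $o(1)$ as $\varepsilon\to0$. Give each experiment its own infinite sequence of outcomes. When $i$ is good, let $E_i$ be the event that its sequence begins with $(u,\dots,u,*)$ (the number of $u$'s may be zero), with $(v,*)$, or with $(v,u,*)$. For $i=2$, include also the event that its sequence begins with $(u,v,*)$ while that of experiment 1 begins with $v$. Then

$$\Pr(E_2)-\Pr(E_1)=\tfrac12\cdot\tfrac u2\cdot\tfrac14\cdot P(*)>u/64.$$

Until a success, each of experiments 1 and 2 is used at most $G+2$ times, where $G$ is the position of its first outcome other than $u$. In every case $EG\le2$.

By (a)–(c), on $E_2$ the good experiment never falls behind, and for small $\gamma$ it is kept after a success. Losses then come only from experiment 1. When experiment 1 is good and $E_1$ fails, it has no success and is used at most $G+2$ times. Hence

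$$\alpha_2\le N\bigl(1-\Pr(E_2)\bigr)+4+o(1),\qquad \alpha_1\ge N\bigl(1-\Pr(E_1)\bigr)-4-o(1).$$

For small $\varepsilon$ this gives $\alpha_1-\alpha_2\ge Nu/64-8-o(1)>7$.

Finally, increase $t_1$ by $\delta>0$. There are finitely many deterministic policies for $N$ trials, and each is myopic for a closed set of initial weights. So for small $\delta$, every deterministic policy that is myopic for the new weights is also myopic for $t$, and begins with $A_1$. Interchanging the labels 1 and 2 in such a policy lowers its unnormalized expected loss by $\delta(\alpha_1-\alpha_2)>0$. Randomized myopic policies are mixtures of these, so the assertion follows.

The example leaves open the case of small $n\ge3$ with general $P$ and $Q$, and the moving version of Rodman's model (B), in which a single experiment is bad.
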